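\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{define}{Definition}[section]
\title{A Critical Message Length and Tight Curvature Conditions for Diffusion based Hard Thresholding with Sparse Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In diffusion based hard thresholding, each node averages the gradient updates of its neighbors and keeps the $K$ largest entries. The DiFIGHT algorithm transmits whole updates, while MoDiFIGHT transmits only their $K$ largest entries. We allow messages of any length $M\ge K$ and ask how small the nodes' restricted curvature constants, of order $M+2K$, must be to guarantee recovery in the worst case. When the root mean square of these constants over each neighborhood is bounded, there is a critical length: the recovery threshold equals that of uncompressed messages, $1/\varphi$, if and only if $M\ge\varphi^2K$, where $\varphi$ is the golden ratio. For MoDiFIGHT, we raise the admissible neighborhood mean from $1/3$ to $\sqrt2-1$ and show that this is optimal. If the root mean square or the maximum is bounded instead, the best threshold valid for all $K$ lies between $0.5147$ and $0.5284$. It equals $(2+\sqrt2-\sqrt{7+2\sqrt2})^{1/2}$ for signals with $K$ nonzero entries of equal magnitude. The counterexamples are noiseless least squares problems and persist under every node activation schedule. In some of them each node would recover the signal alone, yet MoDiFIGHT fails.
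\end{abstract}

\section{Introduction}
Consider $L$ nodes that seek a common $K$-sparse vector $x^\star\in\real^n$. Node $j$ knows only its own cost $f_j$, and on its own it would attempt to solve
\[
\min_{z\in\real^n} f_j(z)\quad\text{s.t.}\quad\norm{z}_0\le K .
\]
In compressed sensing, $f_j(z)=\frac12\norm{y_j-\Phi_jz}^2$, where $y_j$ is a measurement of $\Phi_jx^\star$. Iterative hard thresholding (IHT)~\cite{bd} alternates gradient steps with projections onto $K$-sparse vectors. Its convergence is governed by a restricted curvature constant $\omega_j$, which for least squares with unit step size is the restricted isometry constant of $\Phi_j$.

Distributed versions of hard thresholding include those in~\cite{pek,chou,rfm,zaki}. Mukhopadhyay and Chakraborty~\cite{mc} introduced DiFIGHT, in which a node thresholds a weighted average of its neighbors' gradient updates. They also introduced MoDiFIGHT, in which every update is thresholded to $K$ entries before it is sent. They proved recovery when each neighborhood average of the $\omega_j$ is below $1/\sqrt3$ for DiFIGHT, and below $1/3$ for MoDiFIGHT. Thresholding on both sides of an average also occurs in distributed hard thresholding pursuit, for which Zaki \emph{et al.}~\cite{zaki} require $\delta_{3K}<1/3$, and in federated sparse learning~\cite{tong}. For sparsified gradient methods, Alistarh \emph{et al.}~\cite{ali} control the effect of exchanging thresholding and averaging by an assumption.

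The effect of a single thresholding is known exactly. Shen and Li~\cite{sl} and Zhao and Luo~\cite{zl} showed that keeping $K$ entries multiplies the distance to a $K$-sparse target by at most $\varphi=(1+\sqrt5)/2$. This improves Foucart's condition for IHT~\cite{fou} to $\delta_{3K}<1/\varphi\approx0.618$~\cite{zl}. For keeping $M\ge K$ entries, with $n\ge M+K$, the tight factor is~\cite{sl}
\[
\Big(1+\tfrac12\big(u+\sqrt{u(4+u)}\big)\Big)^{1/2},\qquad u=K/M .
\]
Inserting these bounds into the analysis of~\cite{mc} gives the threshold $1/\varphi$ for DiFIGHT and $1/\varphi^2\approx0.382$ for MoDiFIGHT. For messages of $M$ entries it gives a threshold strictly below $1/\varphi$ at every ratio $M/K$, for example $0.456$ at $M/K=\varphi^2$. These are the best guarantees that we know how to derive from earlier work. They suggest that every compression of the messages costs something.

The goal of this paper is to find the actual cost. The two thresholdings cannot both be extremal, and we analyze them jointly. Specifically:
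\begin{itemize}
\item We show that, under a root mean square condition on the $\omega_j$, messages of $M$ entries attain the threshold $1/\varphi$ exactly when $M\ge\varphi^2K\approx2.618K$. We also determine the threshold exactly for $2.1K\le M\le\varphi^2K$.
\item We show that the constant $3$ in the MoDiFIGHT theorems of~\cite{mc} can be replaced by $1+\sqrt2$, and by nothing smaller.
\item We show that MoDiFIGHT recovers every $K$-sparse vector if $\max_j\omega_j<0.5147$, and can fail at $0.5284$. We obtain the exact threshold, over all $K$, for vectors with $K$ nonzero entries of equal magnitude. For general vectors the small gap remains open.
\item We prove the guarantees for every schedule that activates each node infinitely often. The counterexamples hold for every schedule and, after one coordinate is added, from the zero initialization.
\end{itemize}
These are worst-case statements about constants of order $M+2K$. Since that order grows with $M$, they do not say that longer messages reduce the number of random measurements needed.

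\section{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $u_+=\max\{u,0\}$, and `$t$' in superscript for transposition. For an index set $T$, the vector $u_T$ agrees with $u$ on $T$ and vanishes elsewhere, and $1_T$ is the indicator vector of $T$. A \emph{top-$M$ set} of $u$ consists of the indices of $M$ entries of largest magnitude. We put $H_M(u)=u_T$ for such a set $T$, with ties broken arbitrarily. A vector is \emph{flat} if it has exactly $K$ nonzero entries and they have equal magnitude.

\section{Diffusion based Hard Thresholding}
\subsection{Deterministic strategies}
The weights $a_{ji}\ge0$ satisfy $\sum_ja_{ji}=1$, and $a_{ji}$ vanishes unless $j$ is a neighbor of $i$ or $j=i$. Fix a message length $K\le M\le n$, step sizes $\mu_j>0$ and $K$-sparse initial estimates. The iteration is
\begin{equation}\label{eq:alg}
\psi_j^{k+1}=x_j^k-\mu_j\nabla f_j(x_j^k),\qquad
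x_i^{k+1}=H_K\Big(\sum_{j=1}^La_{ji}H_M(\psi_j^{k+1})\Big).
\end{equation}
It is MoDiFIGHT for $M=K$ and DiFIGHT for $M=n$.

\subsection{Randomized strategies}
At time $k$, only the nodes of a group $G_k$ perform the second update in~\eqref{eq:alg}, and the others keep their estimates. We call $(G_k)_{k\ge0}$ the \emph{schedule}. The strategies RP, RNP, RGP$_r$ and RGNP$_r$ of~\cite{mc} draw the groups independently from a fixed distribution that selects each node with positive probability. Split time into consecutive \emph{epochs}, each ending as soon as every node has been active in it. Each of the four strategies completes infinitely many epochs almost surely.

\subsection{Discussion on communication complexities}
A sparse message consists of $M$ indices and $M$ values. The communication counts of~\cite{mc} therefore apply with $2M$ numbers per message. At the critical length this is about $5.24K$ numbers, against $2K$ for MoDiFIGHT and $n$ for DiFIGHT.

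\section{Theoretical results}
\subsection{Preliminaries and assumptions}
We use the curvature assumption of~\cite{mc}, a variant of one in~\cite{bahmani}.

\begin{define}[RPDH]
A twice continuously differentiable $f$ has a restricted positive definite Hessian of order $s$, with constants $0<\alpha\le\beta$, if $\alpha\norm{v}^2\le v^t\nabla^2f(u)v\le\beta\norm{v}^2$ for all $s$-sparse $u,v$.
\end{define}

We assume that each $f_j$ has this property with constants $\alpha_j,\beta_j$ and order $s=M+2K$. For the bound specific to DiFIGHT, $s=3K$ suffices. Put
\[
\omega_j=\max\{|1-\mu_j\alpha_j|,\,|1-\mu_j\beta_j|\},\qquad
b_j=\max_{|U|\le s-K}\norm{(\nabla f_j(x^\star))_U}.
\]
An instance is \emph{noiseless} if every $b_j$ vanishes. As in~\cite{mc}, for every $K$-sparse $u$ and every $U\supseteq\operatorname{supp}x^\star$ with $|U|\le s-K$,
\begin{equation}\label{eq:step}
\norm{(u-\mu_j\nabla f_j(u)-x^\star)_U}\le\omega_j\norm{u-x^\star}+\mu_jb_j .
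\end{equation}
To see this, integrate the Hessian along the segment from $x^\star$ to $u$. On that segment, the principal submatrix of $I-\mu_j\nabla^2f_j$ indexed by $U\cup\operatorname{supp}u$ has norm at most $\omega_j$.

The thresholds will be expressed through
\begin{equation}\label{eq:tau}
\tau(\rho)^2=\begin{cases}
1-\dfrac1{2\rho}-\sqrt{\dfrac1{4\rho^2}+\Big(1-\dfrac1{\sqrt\rho}\Big)^2},&2\le\rho\le\varphi^2,\\[2mm]
\varphi^{-2},&\rho\ge\varphi^2,
\end{cases}
\end{equation}
and the two constants
\[
\tau_0=\Big(\sqrt2-\tfrac12-\sqrt{\tfrac{13}4-2\sqrt2}\Big)^{1/2}=0.51471\ldots,\qquad
\tau_1=\Big(2+\sqrt2-\sqrt{7+2\sqrt2}\Big)^{1/2}=0.52837\ldots
\]
For example, $\tau(2)\approx0.6041$ and $\tau(2.5)\approx0.6177$.

The next three lemmas concern one update at one node. Let $x$ be supported in a set $S$ of size $K$. Let $a_j\ge0$ sum to one, and let $\psi_j\in\real^n$ be arbitrary, with top-$M$ sets $T_j$. Define
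\begin{equation}\label{eq:fusion}
v_j=(\psi_j)_{T_j},\qquad z=\sum_ja_jv_j,\qquad w=z_\Lambda,\qquad
\varepsilon_j=\norm{(\psi_j-x)_{S\cup T_j}},
\end{equation}
where $\Lambda$ is a top-$K$ set of $z$.

\begin{lem}\label{lem:mean}
For every $M\ge K$, we have $\norm{w-x}\le(1+\sqrt2)\sum_ja_j\varepsilon_j$.
\end{lem}
\begin{proof}
Put $P(u)=\norm{(u-x)_S}$ and $Q(u)=\norm{u_{S^c}}$. Let $T$ be a top set of $u$ of size at least $K$. Then $|T\setminus S|\ge|S\setminus T|$, so $\norm{u_{S\setminus T}}\le\norm{u_{T\setminus S}}$. Hence, as in~\cite[Lemma 2.1]{zl},
\begin{equation}\label{eq:PQ}
P(u_T)\le P(u)+Q(u_T).
\end{equation}
Let $P_j=P(\psi_j)$ and $Q_j=Q(v_j)$, so that $\varepsilon_j^2=P_j^2+Q_j^2$. Applying~\eqref{eq:PQ} at both stages, with convexity in between, gives
\[
Q(w)\le Q(z)\le\sum_ja_jQ_j,\qquad P(w)\le P(z)+Q(w)\le\sum_ja_j(P_j+2Q_j).
\]
The matrix $\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$ has norm $1+\sqrt2$, and the claim follows from the triangle inequality in $\real^2$.
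\end{proof}

Since $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ has norm $\varphi$, inequality~\eqref{eq:PQ} also contains the known bound~\cite{sl,zl}
\begin{equation}\label{eq:gold}
\norm{u_T-x}\le\varphi\norm{(u-x)_{S\cup T}} .
\end{equation}

\begin{lem}\label{lem:long}
If $M\ge2K$, then $\tau(M/K)^2\norm{w-x}^2\le\sum_ja_j\varepsilon_j^2$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

\begin{lem}\label{lem:short}
If $M=K$, then $\tau_0^2\norm{w-x}^2\le\sum_ja_j\varepsilon_j^2$. If moreover $x$ is flat, then $\tau_0$ may be replaced by $\tau_1$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

Both proofs distribute the squared errors $\varepsilon_j^2$ among the coordinates. A node can omit a true coordinate only by sending false ones that are at least as large, and part of their cost is charged to the omitted coordinate.

\subsection{Notation used in the main results}
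\begin{itemize}
\item $h_i^k=\norm{x_i^k-x^\star}$ and $e_j^k=\omega_jh_j^k+\mu_jb_j$.
\item $\omega^{(1)}=\max_i\sum_ja_{ji}\omega_j$, $\ \omega^{(2)}=\max_i\big(\sum_ja_{ji}\omega_j^2\big)^{1/2}$ and $\omega^{(\infty)}=\max_j\omega_j$. Thus $\omega^{(1)}\le\omega^{(2)}\le\omega^{(\infty)}$. The conditions of~\cite{mc} involve $\omega^{(1)}$ and $\omega^{(\infty)}$.
\item A condition \emph{guarantees recovery} if, in every dimension and on every network, all estimates converge to $x^\star$ for every noiseless instance satisfying it and every $K$-sparse initialization.
\end{itemize}

\subsection{Main results}
\subsubsection{Deterministic algorithms}
\begin{thm}\label{thm:upper}
Under the RPDH assumption, the iterates of~\eqref{eq:alg} satisfy
\begin{equation}\label{eq:rec1}
h_i^{k+1}\le c\sum_ja_{ji}e_j^k,
\end{equation}
with $c=1+\sqrt2$ for every $M\ge K$, and with $c=\varphi$ for DiFIGHT. They also satisfy
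\begin{equation}\label{eq:rec2}
h_i^{k+1}\le\frac1\tau\Big(\sum_ja_{ji}(e_j^k)^2\Big)^{1/2},
\end{equation}
with $\tau=\tau(M/K)$ if $M\ge2K$, with $\tau=\tau_0$ if $M=K$, and with $\tau=\tau_1$ if $M=K$ and $x^\star$ is flat.

Let $(\theta,\eta)$ be either $(c\,\omega^{(1)},\ c\max_j\mu_jb_j)$ or $(\omega^{(2)}/\tau,\ \tau^{-1}\max_j\mu_jb_j)$. If $\theta<1$, then
\begin{equation}\label{eq:conv}
\max_ih_i^k\le\theta^k\max_ih_i^0+\frac{\eta}{1-\theta}.
\end{equation}
\end{thm}
\begin{proof}
Apply the three lemmas with $x=x^\star$, $a_j=a_{ji}$ and $\psi_j=\psi_j^{k+1}$. Since $|S\cup T_j|\le M+K$, inequality~\eqref{eq:step} gives $\varepsilon_j\le e_j^k$. For DiFIGHT, apply~\eqref{eq:gold} to $z$ and use~\eqref{eq:step} with $U=S\cup\Lambda$. Either recursion implies $h_i^{k+1}\le\theta\max_jh_j^k+\eta$, and~\eqref{eq:conv} follows by induction.
\end{proof}

The value $c=\varphi$ is an immediate consequence of~\cite{sl,zl} and is included for comparison. Inequality~\eqref{eq:rec1} has the same form as the recursion in~\cite{mc}, so the error bounds derived from it there hold with $1+\sqrt2$ in place of $3$.

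\subsubsection{Randomized algorithms}
\begin{thm}\label{thm:random}
Let $\theta<1$ and $\eta$ be as in Theorem~\ref{thm:upper}. Under any schedule, \eqref{eq:conv} holds with $\theta^k$ replaced by $\theta^{N}$, where $N$ is the number of epochs completed before time $k$. In particular, noiseless recovery holds almost surely under RP, RNP, RGP$_r$ and RGNP$_r$.
\end{thm}
\begin{proof}
This is the standard argument for asynchronous contractions~\cite{bt}. Put $m=\eta/(1-\theta)$ and $u_k=(\max_ih_i^k-m)_+$. An active node satisfies $h_i^{k+1}\le m+\theta u_k$, and an inactive node keeps its error. Hence $u_k$ is nonincreasing, and each epoch multiplies it by at most $\theta$.
\end{proof}

\subsubsection{Lower bounds}
A \emph{trap} is a noiseless least squares instance with a flat $x^\star$, unit step sizes and a complete graph with uniform weights, together with a $K$-sparse vector $w$ having the following property. If all nodes start close enough to $w$, then under every schedule each updated estimate has support disjoint from that of $x^\star$.

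\begin{thm}\label{thm:lower}
Let $\epsilon>0$. In each of the following cases there is a trap satisfying the stated bound. The bounds hold for the constants $\omega_j$ of every order.
\begin{enumerate}
\item For any $M\ge K\ge1$, and for DiFIGHT: $\omega^{(\infty)}\le1/\varphi+\epsilon$.
\item For $M=K\ge1$: $\omega^{(1)}\le\sqrt2-1+\epsilon$.
\item For $M=K$ and all sufficiently large $K$: $\omega^{(\infty)}\le\tau_1+\epsilon$.
\item For $K\le M<\varphi^2K$: $\omega^{(2)}<1/\varphi$. If also $M\ge2.1K$, one can achieve $\omega^{(2)}\le\tau(M/K)+\epsilon$.
\item For $M=2K$ with $K$ even: $\omega^{(\infty)}<0.616$.
\end{enumerate}
In each case there is also a noiseless instance with the same bound, sparsity $K+1$ and message length $M+1$ on which the algorithm fails from the zero initialization. Its target is not flat. Under every schedule, every estimate misses at least $K$ of the $K+1$ true coordinates at all times.
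\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Theorem~\ref{thm:upper} and items 1 and 4 give our main conclusion.

\begin{cor}[Critical message length]
For all integers $M\ge K\ge1$, the condition $\omega^{(2)}<1/\varphi$ guarantees recovery if and only if $M\ge\varphi^2K$. No message length, including that of DiFIGHT, admits a larger constant.
\end{cor}

Under the stronger hypothesis $\omega^{(\infty)}<1/\varphi$, the length $\lceil\varphi^2K\rceil$ still suffices, while $2K$ does not for even $K$. We do not determine the critical length under that hypothesis. Nor do we determine the exact thresholds for $K<M<2.1K$. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\caption{Recovery thresholds valid for all $K$}
\label{tab:summary}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Message length & Quantity & \cite{mc} & \cite{mc} with \cite{sl,zl} & Sufficient & Cannot exceed\\
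\hline
$M=K$ & $\omega^{(1)}$ & $0.333$ & $0.382$ & $\sqrt2-1$ & $\sqrt2-1$\\
$M=K$ & $\omega^{(2)},\omega^{(\infty)}$ & $0.333$ & $0.382$ & $\tau_0$ & $\tau_1$\\
$M=K$, flat $x^\star$ & $\omega^{(2)},\omega^{(\infty)}$ & $0.333$ & $0.382$ & $\tau_1$ & $\tau_1$\\
$2.1K\le M\le\varphi^2K$ & $\omega^{(2)}$ & -- & $\le0.456$ & $\tau(M/K)$ & $\tau(M/K)$\\
$M\ge\varphi^2K$ & $\omega^{(2)},\omega^{(\infty)}$ & -- & $<1/\varphi$ & $1/\varphi$ & $1/\varphi$\\
DiFIGHT & any of the three & $0.577$ & $1/\varphi$ & $1/\varphi$ & $1/\varphi$\\
\hline
\end{tabular}
\end{table}

\section{Numerical example}
Because $\tau_1<1/\varphi$, exchanging $K$-sparse messages can prevent a recovery that each node would achieve alone. This already happens with two nodes. Take $M=K=2$, weights $1/2$, unit step sizes and
\[
x^\star=(28,28,0,0)^t,\quad w=(0,0,10,10)^t,\quad
\psi_1=(19,18,20,0)^t,\quad\psi_2=(18,19,0,20)^t.
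\]
Then $\norm{\psi_j-x^\star}=\omega\norm{w-x^\star}$ with $\omega=\sqrt{581/1768}\approx0.5733$. Define
\[
d_j=\omega(w-x^\star)-(\psi_j-x^\star),\qquad
N_j=\omega\Big(I-\frac{2d_jd_j^t}{\norm{d_j}^2}\Big),\qquad
\Phi_j=(I-N_j)^{1/2},\qquad y_j=\Phi_jx^\star .
\]
At $w$, the gradient update of node $j$ is $x^\star+N_j(w-x^\star)=\psi_j$. The messages are $(19,0,20,0)^t$ and $(0,19,0,20)^t$. Their average is $(9.5,9.5,10,10)^t$, which is thresholded back to $w$. No ties occur and $\omega<1$, so $w$ is a stable fixed point of MoDiFIGHT.

Both restricted isometry constants are at most $\omega<1/\sqrt3$. Therefore IHT at either node recovers $x^\star$ from any sparse initialization~\cite{fou}, and so does DiFIGHT~\cite{mc}.

\appendices
\section{Proof of Lemma~\ref{lem:long}}\label{app:long}
Put $D=S\setminus\Lambda$ and $E=\Lambda\setminus S$. Then $|D|=|E|\le K$, and $|z_i|\le|z_e|$ for $i\in D$, $e\in E$. Also
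\begin{equation}\label{eq:split}
\norm{w-x}^2=\sum_{i\in S\cap\Lambda}(x_i-z_i)^2+\sum_{i\in D}x_i^2+\sum_{e\in E}z_e^2 .
\end{equation}
For a coordinate $i\in S$ under discussion, write $\xi=|x_i|$ and $\zeta=|z_i|$.

\emph{A bound for one coordinate.} Suppose that each node with $i\in T_j$ charges $(\psi_{j,i}-x_i)^2$ to $i$. Suppose that every other node charges at least $\xi^2-R^2$, where $R\ge0$. We claim that the $a$-weighted total charge $C_i$ satisfies
\begin{equation}\label{eq:charge}
C_i\ge(x_i-z_i)^2-(R-\zeta)_+^2 .
\end{equation}
Let $p=\sum_{j:i\in T_j}a_j$ and $y=\max\{R,\zeta\}$. Expanding the squares gives
\[
C_i\ge x_i^2-2x_iz_i+\sum_{j:i\in T_j}a_j\psi_{j,i}^2-(1-p)R^2 .
\]
Since $\psi_{j,i}^2\ge2y|\psi_{j,i}|-y^2$, the sum is at least $2y\zeta-py^2$. As $R\le y$, the last two terms together are at least $2y\zeta-y^2=\zeta^2-(R-\zeta)_+^2$. This proves~\eqref{eq:charge}.

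\emph{The charges.} Let $\rho=M/K\ge2$, $r=\rho^{-1/2}$, $\gamma=\tau(\rho)^2$ and $k_j=|S\setminus T_j|\le K$. Then
\[
|T_j\setminus(S\cup E)|\ge M-(K-k_j)-K=k_j+(\rho-2)K\ge(\rho-1)k_j .
\]
Every entry of $\psi_j$ on this set is at least as large in magnitude as every entry on $S\setminus T_j$. Hence
\[
\varepsilon_j^2\ge\sum_{i\in S\cap T_j}(\psi_{j,i}-x_i)^2+\sum_{i\in S\setminus T_j}\big[(\psi_{j,i}-x_i)^2+(\rho-1)\psi_{j,i}^2\big]+\sum_{e\in E}v_{j,e}^2 .
\]
The bracket is at least $(1-r^2)\xi^2$, so~\eqref{eq:charge} applies with $R=r\xi$. By Jensen's inequality,
\begin{equation}\label{eq:sum}
\sum_ja_j\varepsilon_j^2\ge\sum_{i\in S}C_i+\sum_{e\in E}z_e^2 .
\end{equation}

\emph{A scalar inequality.} We claim that $\gamma\le\varphi^{-2}$ and that, for $\xi,\zeta\ge0$,
\begin{equation}\label{eq:scalar}
(\xi-\zeta)^2+\zeta^2-(r\xi-\zeta)_+^2\ge\gamma(\xi^2+\zeta^2).
\end{equation}
We use the identity
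\begin{equation}\label{eq:identity}
(\xi-\zeta)^2+\zeta^2=\varphi^{-2}(\xi^2+\zeta^2)+\varphi(\xi/\varphi-\zeta)^2 .
\end{equation}
If $\rho\ge\varphi^2$, then $(r\xi-\zeta)_+\le|\xi/\varphi-\zeta|$, and~\eqref{eq:scalar} follows.

If $\rho\le\varphi^2$, then by~\eqref{eq:tau}, $\gamma$ is the least eigenvalue of the quadratic form
\begin{equation}\label{eq:form}
(\xi-\zeta)^2+\zeta^2-(r\xi-\zeta)^2=(1-r^2)\xi^2-2(1-r)\xi\zeta+\zeta^2 .
\end{equation}
This form is at most the left side of~\eqref{eq:scalar}, which proves that inequality. Evaluating the form at $(\varphi,1)$ and using~\eqref{eq:identity} gives $\gamma\le\varphi^{-2}$.

\emph{Conclusion.} For $i\in S\cap\Lambda$ we have $(r\xi-\zeta)_+\le r|x_i-z_i|$. Thus $C_i\ge(1-r^2)(x_i-z_i)^2\ge\gamma(x_i-z_i)^2$, because $1-r^2\ge1/2$.

Match $D$ with $E$ arbitrarily. For a matched pair $(i,e)$, we have $|z_e|\ge\zeta$, so~\eqref{eq:charge} and~\eqref{eq:scalar} give
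\[
C_i+(1-\gamma)z_e^2\ge(\xi-\zeta)^2-(r\xi-\zeta)_+^2+(1-\gamma)\zeta^2\ge\gamma\xi^2 .
\]
That is, $C_i+z_e^2\ge\gamma(x_i^2+z_e^2)$. Summing and comparing~\eqref{eq:sum} with~\eqref{eq:split} proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem:short}}\label{app:short}
We keep the notation $D,E,\xi,\zeta$. If $\min_{i\in\Lambda}|z_i|=0$, then $w=z$, and~\eqref{eq:gold} gives the stronger bound $\norm{w-x}\le\varphi\sum_ja_j\varepsilon_j$. Otherwise, rescale so that this minimum is $1$. Then $|z_i|\ge1$ on $\Lambda$ and $|z_i|\le1$ on $D$.

Fix $0<\gamma\le0.28$ and $\lambda\in[\lambda_0,2]$, where $\lambda_0=2\sqrt2-2$. Put
\[
\kappa=\lambda-\gamma>0.548,\qquad R_\lambda(\xi)=\frac{2\xi+\lambda}{2\sqrt2}.
\]
Call $\xi$ \emph{admissible} if either $\xi<1$ and $\lambda=\lambda_0$, or $\xi\ge1$ and both of the following hold:
\begin{align}
R_\lambda(\xi)-1&\le\sqrt{1-\gamma}\,(\xi-1),\label{eq:C1}\\
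q(\xi):=(\xi-1)^2-(R_\lambda(\xi)-1)^2+\kappa-\gamma\xi^2&\ge0.\label{eq:C2}
\end{align}
We show that $\gamma\norm{w-x}^2\le\sum_ja_j\varepsilon_j^2$ whenever $|x_i|$ is admissible for all $i\in S$. Afterwards we choose $\gamma$ and $\lambda$.

\emph{The charges.} Let $u_0=\kappa/\gamma>1$ and
\[
g(u)=\begin{cases}\lambda u,&0\le u\le u_0,\\ \gamma u^2+\kappa,&u\ge u_0.\end{cases}
\]
This function is continuous and increasing, and it is convex because $2\kappa\ge\lambda$. It satisfies $g(u)\ge\gamma u^2+\kappa$ for $u\ge1$, since $\lambda u-\gamma u^2-\kappa=(u-1)(\kappa-\gamma u)$.

Node $j$ charges $(\psi_{j,i}-x_i)^2$ to each $i\in S\cap T_j$. Match $S\setminus T_j$ with $T_j\setminus S$; these sets have equal size. For a matched pair $(i,e)$, put $u=|\psi_{j,e}|\ge|\psi_{j,i}|$. Charge $g(u)$ to $e$, and charge $(\psi_{j,i}-x_i)^2+u^2-g(u)$ to $i$. The charges of node $j$ add up to $\varepsilon_j^2$. The charge to an omitted coordinate $i$ is at least
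\[
G(\xi)=\min_{u\ge0}\big[(\xi-u)_+^2+u^2-g(u)\big].
\]
By Jensen's inequality, each $e\notin S$ receives a weighted total of at least $g(|z_e|)\ge0$. For $e\in E$ this is at least $\gamma z_e^2+\kappa$. Since $|D|=|E|$, by~\eqref{eq:split} it suffices to prove
\begin{equation}\label{eq:goal}
C_i\ge\gamma(x_i-z_i)^2\quad(i\in S\cap\Lambda),\qquad C_i+\kappa\ge\gamma\xi^2\quad(i\in D).
\end{equation}

\emph{Bounding $G$.} Let $\xi\ge1$. The convex function $(\xi-u)_+^2+u^2-\lambda u$ is minimized at $u=(2\xi+\lambda)/4\le\xi$, where its value is $\xi^2-R_\lambda(\xi)^2$. This handles $u\le u_0$.

For $u\ge u_0$, the expression to be minimized is $(\xi-u)_+^2+(1-\gamma)u^2-\kappa$. Its unconstrained minimizer is $\xi/(2-\gamma)$. If $\xi\le(2-\gamma)u_0$, the constrained minimum is at $u_0$ and has already been handled. Otherwise $\xi>3.3$, and the minimum is
\[
\xi^2-\frac{\xi^2}{2-\gamma}-\kappa\ge\xi^2-(0.8\xi)^2 .
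\]
Here we used $1/(2-\gamma)<0.59$ and $\kappa/\xi^2<\gamma^2/((2-\gamma)^2\kappa)<0.05$.

Thus, for $\xi\ge1$, inequality~\eqref{eq:charge} holds either with $R=R_\lambda(\xi)$, or with $R=0.8\xi$ and $\xi>3.3$.

\emph{The case $\xi\ge1$.} With either value of $R$ we have $1\le R\le\xi$. If $\zeta\ge1$, then
\[
(R-\zeta)_+\le\sqrt{1-\gamma}\,(\xi-\zeta)_+ .
\]
This follows from~\eqref{eq:C1} for the first value of $R$, and from $0.8<\sqrt{1-\gamma}$ for the second. With~\eqref{eq:charge}, it gives the first part of~\eqref{eq:goal}.

If $\zeta\le1$, then
\[
C_i\ge(\xi-\zeta)^2-(R-\zeta)^2=(\xi-R)(\xi+R-2\zeta)\ge(\xi-1)^2-(R-1)^2 .
\]
For $R=R_\lambda(\xi)$, the second part of~\eqref{eq:goal} is now~\eqref{eq:C2}. For $R=0.8\xi$, we get $C_i+\kappa-\gamma\xi^2\ge0.08\xi^2-0.4\xi+0.548>0$.

\emph{The case $\xi<1$.} Here $\lambda=\lambda_0$. The function $\xi^2-G(\xi)$ is nondecreasing, and its value at $1$ is at most $R_{\lambda_0}(1)^2=1$. Hence~\eqref{eq:charge} holds with $R=1$, which gives the first part of~\eqref{eq:goal}.

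Also $u^2-g(u)\ge-\lambda_0^2/4$ for all $u\ge0$, so $C_i\ge-\lambda_0^2/4$. Therefore $C_i+\kappa\ge\lambda_0-\lambda_0^2/4-\gamma>0.65-\gamma>\gamma\xi^2$. This completes the proof of~\eqref{eq:goal}.

\emph{Parameters for general $x$.} Take $\lambda=\lambda_0$ and $\gamma=\tau_0^2$. Then $R_\lambda(\xi)-1=(\xi-1)/\sqrt2$, so~\eqref{eq:C1} holds. Condition~\eqref{eq:C2} reads
\[
\tfrac12(\xi-1)^2+\lambda_0\ge\gamma(\xi^2+1).
\]
It holds because $\tau_0^2$ is the least eigenvalue of $\left[\begin{smallmatrix}1/2&-1/2\\-1/2&1/2+\lambda_0\end{smallmatrix}\right]$. Thus every $\xi$ is admissible.

\emph{Parameters for flat $x$.} Take $\gamma=\tau_1^2=0.279181\ldots$, which is the smaller root of
\begin{equation}\label{eq:root}
\gamma^2-(4+2\sqrt2)\gamma+2\sqrt2-1=0 .
\end{equation}
All coordinates of $S$ now share one value of $\xi$, so $\lambda$ may depend on it. Expanding~\eqref{eq:C2} gives
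\[
q(\xi)=\big(\tfrac12-\gamma\big)\xi^2-\big(2-\sqrt2+\tfrac\lambda2\big)\xi+\big(1+\tfrac1{\sqrt2}\big)\lambda-\tfrac{\lambda^2}8-\gamma .
\]
\begin{itemize}
\item If $\xi\le1.64$, take $\lambda=\lambda_0$. Values below $1$ are admissible, and~\eqref{eq:C1} holds for $\xi\ge1$ as above. The quadratic $q$ decreases up to $2.26$, and $q(1.64)>0.003$.
\item If $1.64<\xi\le2.2$, take $\lambda=1.08$. The linear inequality~\eqref{eq:C1} holds for $\xi\ge1.63$. The quadratic $q$ decreases up to $2.54$, and $q(2.2)>0.01$.
\item If $\xi>2.2$, take $\lambda=1+\gamma$. Inequality~\eqref{eq:C1} holds for $\xi\ge2.13$. The discriminant of $q$ is $-\frac12(\gamma+5-2\sqrt2)$ times the left side of~\eqref{eq:root}. It therefore vanishes, and $q\ge0$.
\end{itemize}
In each case $\xi$ is admissible. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Partition the coordinates into sets $S,E,F$ of sizes $K,K,M-K$, and let $x=\xi1_S$ with $\xi>0$. For DiFIGHT, take $F$ empty and let every $T_j$ below be the set of all coordinates.

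A \emph{configuration} consists of finitely many node types with weights $p_j>0$ summing to one, nonnegative vectors $\psi_j$, and top-$M$ sets $T_j$. We require that $z=\sum_jp_j(\psi_j)_{T_j}$ equal $1$ on $E$, be at most $1$ on $S$, and be less than $1$ on $F$. We also require
\[
\omega_j^2:=\frac{\norm{\psi_j-x}^2}{\norm{1_E-x}^2}=\frac{\norm{\psi_j-x}^2}{K(\xi^2+1)}<1 .
\]
We first turn any configuration into a trap whose $\omega^{(1)},\omega^{(2)},\omega^{(\infty)}$ are arbitrarily close to the weighted mean, the weighted root mean square and the maximum of these $\omega_j$.

\emph{Removing ties.} For small $\nu>0$, increase $\psi_j$ by $\nu$ on $T_j\cap S$ and by $\sqrt\nu$ on $T_j\setminus S$. Then $T_j$ is the unique top-$M$ set of $\psi_j$, and $E$ is the unique top-$K$ set of $z$. These strict inequalities survive a small change of the $p_j$ to rational values. Repeating each type the appropriate number of times then makes the weights uniform.

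Put $w=z_E$ and redefine $\omega_j=\norm{\psi_j-x}/\norm{w-x}$. These numbers have changed arbitrarily little, so $\bar\omega=\max_j\omega_j<1$. Choose $\delta>0$ such that $T_j$ remains the unique top set within distance $\delta$ of $\psi_j$, and $E$ remains the unique top set within distance $\delta$ of $z$.

\emph{The costs.} There is a symmetric matrix $N_j$ with $\norm{N_j}=\omega_j$ and $N_j(w-x)=\psi_j-x$, namely $\omega_j$ times a Householder reflection or the identity. Let $\Phi_j=(I-N_j)^{1/2}$, $y_j=\Phi_jx$ and $\mu_j=1$. The RPDH property holds at every order with constants $1\mp\omega_j$. The gradient update is
\[
u\longmapsto x+N_j(u-x)=\psi_j+N_j(u-w).
\]
Suppose that all estimates are within $\delta$ of $w$. Then each update is within $\delta$ of $\psi_j$, and the average message is within $\delta$ of $z$. Each active node therefore obtains an estimate supported on $E$ and within $\delta$ of $w$. By induction, this is a trap.

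\emph{Starting from zero.} Add one coordinate, and increase $K$ and $M$ by one. For large $\Gamma$, put
\[
\tilde x=\begin{bmatrix}x\\ \Gamma\end{bmatrix},\qquad
\tilde w=\begin{bmatrix}w\\ \Gamma\end{bmatrix},\qquad
\tilde\psi_j=\begin{bmatrix}\psi_j\\ \Gamma\end{bmatrix},\qquad
\tilde N_j=\begin{bmatrix}N_j&-N_jw/\Gamma\\-(N_jw)^t/\Gamma&0\end{bmatrix}.
\]
Define the costs from $\tilde N_j$ and $\tilde x$ as before. We have $\|\tilde N_j\|\le\omega_j+O(1/\Gamma)$. The update $u\mapsto\tilde x+\tilde N_j(u-\tilde x)$ sends both $0$ and $\tilde w$ to $\tilde\psi_j+O(1/\Gamma)$. In both cases its first block is exactly $x+N_j(w-x)=\psi_j$.

If an estimate is zero or lies within $\delta$ of $\tilde w$, its update is thus within $\bar\omega\delta+O(1/\Gamma)\le\delta$ of $\tilde\psi_j$. For large $\Gamma$, the new coordinate belongs to every top set and the same $\delta$ works. By induction, under any schedule, every estimate is either zero or lies within $\delta$ of $\tilde w$ and vanishes on $S$.

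It remains to exhibit the configurations. Unspecified entries are zero, and $\rho=M/K$.

\emph{Item 1.} Take $\xi=\varphi$ and a single type with $\psi=1_{S\cup E}$ and a top set containing $E$. By~\eqref{eq:identity}, $\omega=1/\varphi$. This is the extremal pair for one thresholding in~\cite[Example 2.3]{zl}.

\emph{Item 2.} Take $\xi=1+\sqrt2$ and $p=2-\sqrt2$. A type of weight $p$ has $\psi=p^{-1}1_{S\cup E}$ and $T=E$. A type of weight $1-p$ has $\psi=x$ and $T=S$. Then $z=1_{S\cup E}$. The two constants are $1/\sqrt2$ and $0$, and their weighted mean is $p/\sqrt2=\sqrt2-1$.

\emph{Item 3.} Identify each of $S$ and $E$ with $\mathbb Z_K$, and let $p\in[1/2,1)$ with $pK$ an integer. There are $K$ equally weighted types, one for each cyclic interval $J$ of length $pK$. The vector $\psi_J$ equals $1/p$ on the copies of $J$ in $S$ and in $E$, and $1/(1-p)$ on the rest of $S$. Its top set is the copy of $J$ in $E$ together with the rest of $S$. Then $z=1_{S\cup E}$, and every type has
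\[
\omega^2=\frac{\xi^2-4\xi+2/p+1/(1-p)}{\xi^2+1}.
\]
As $K\to\infty$, let $p\to2-\sqrt2$, so that $2/p+1/(1-p)\to3+2\sqrt2$. The least eigenvalue of $\left[\begin{smallmatrix}1&-2\\-2&3+2\sqrt2\end{smallmatrix}\right]$ is $\tau_1^2$, with eigenvector $(\xi,1)$ for $\xi=2/(1-\tau_1^2)$. With this $\xi$, we get $\omega\to\tau_1$.

\emph{Item 4, $2\le\rho<\varphi^2$.} Let $r=\rho^{-1/2}$ and $1/r<\xi\le\rho$. We use two types.
\begin{itemize}
\item The first has weight $1-1/(r\xi)$. Its vector equals $\xi/\rho$ on $S\cup F$ and $1$ on $E$, and $T=E\cup F$.
\item The second has weight $1/(r\xi)$. Its vector equals $r\xi$ on $S$ and $1$ on $E$, and $T\supseteq S\cup E$.
\end{itemize}
Then $z=1$ on $S\cup E$ and $z<1$ on $F$. The values of $\norm{\psi_j-x}^2/K$ are $(1-r^2)\xi^2+1$ and $(1-r)^2\xi^2+1$. Both are below $\xi^2+1$, and
\[
\sum_jp_j\omega_j^2=\frac{(1-r^2)\xi^2-2(1-r)\xi+1}{\xi^2+1}.
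\]
This is the Rayleigh quotient of~\eqref{eq:form} at $(\xi,1)$. The choice $\xi=\varphi$ is allowed, and by~\eqref{eq:identity} it gives $\varphi^{-2}-(r\varphi-1)^2/(\varphi^2+1)<\varphi^{-2}$.

The minimum $\tau(\rho)^2$ of the quotient is attained at the positive solution of $\xi-1/\xi=r^2/(1-r)$. This solution exceeds $1/r$ exactly when $r+r^2>1$, that is, when $\rho<\varphi^2$. It is at most $\rho$ when $r^2/(1-r)\le\rho-1/\rho$. At $\rho=2.1$ the left side is below $1.54$ and the right side is above $1.62$. The left side decreases in $\rho$ and the right side increases, so the minimizer is allowed for $2.1\le\rho<\varphi^2$.

\emph{Item 4, $1\le\rho\le2$.} Take $\xi=1+\sqrt2$ and $u=2/\rho\in[1,2]$.
\begin{itemize}
\item One type has weight $1/2$. Its vector equals $u$ everywhere, and $T=E\cup F$.
\item There are $K$ further types, each of weight $1/(2K)$, one for each cyclic shift of an interval of $M-K$ coordinates of $E$. The vector equals $2$ on $S$ and $u$ on that interval, and $T$ is its support.
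\end{itemize}
Then $z=1$ on $S\cup E$, and $z=1/\rho<1$ on $F$ if $F$ is nonempty. The values of $\norm{\psi_j-x}^2/K$ are $(\xi-u)^2+2u$ and $(\xi-2)^2+2u-u^2$, both below $\xi^2+1$. Hence
\[
\sum_jp_j\omega_j^2=\frac{\xi^2-2\xi+2-u(\xi-2)}{\xi^2+1}\le\frac{\xi^2-3\xi+4}{\xi^2+1}=\frac{5-3\sqrt2}2<0.616^2<\varphi^{-2}.
\]

\emph{Item 5.} In the preceding configuration let $\rho=2$, so that $u=1$, and split each of $S,E,F$ into two halves. Use two equally weighted nodes. The first follows the first type on the first halves and the other type on the second halves, and the second node does the reverse. Each sends $2K$ entries of size at least $1$ and omits only entries of size at most $1$. The vector $z$ is unchanged, and both nodes have $\omega^2=(5-3\sqrt2)/2$. \hfill$\square$

The matrices constructed here are square. They can be made underdetermined by taking a direct sum with a wide matrix whose restricted isometry constant of order $M+2K$ is arbitrarily small~\cite{fr}. The added coordinates stay at zero, so the trajectories do not change and the stated bounds persist at that order.

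\end{document}
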